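# A Proof by Orthogonalization of the Reduction Theorem of Robust Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Gallegos's reduction theorem. If the pooled within-groups matrix of a clustering is nonsingular, then a reassignment which does not increase the sum of squared Mahalanobis distances to the current means does not increase the determinant of this matrix. The determinant stays the same only if the means and the matrix do. The proof uses neither eigenvalues nor likelihood theory.

**Key Words:** Cluster analysis, outliers, determinant criterion, minimum covariance determinant, concentration step, Gram–Schmidt orthogonalization

**AMS Subject Classification:** Primary 62H30; secondary 62F35, 15A45

## 1 Introduction

Gallegos [3] proposes to cluster contaminated data by retaining $k$ of the $n$ observations and dividing them into $N$ groups. Both choices are made so as to minimize the determinant of the pooled within-groups sums of squares and products (SSP) matrix. Her algorithm rests on the main theorem of that paper, Theorem 4.2, whose general form is Theorem 3.6. It says that, starting from a nonsingular SSP matrix, one lowers the determinant by lowering a sum of squared Mahalanobis distances.

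The proof in [3] makes two comparisons. The first passes from the old SSP matrix to that of the new clusters about the old means. The second passes to the new means by Steiner's formula. Both invoke a trace–determinant lemma, which is proved with eigenvalues and matrix square roots, and each has its own case of equality.

For one cluster, the result goes back to Rousseeuw and Van Driessen [9], who rely on Grübel's [5] minimal characterization of the covariance matrix. The shortest published proof known to us for several clusters is that of Gallegos and Ritter [4], Theorem 3.1. It compares normal likelihoods in a setting where all SSP matrices are nonsingular. The essential inequality and its case of equality are imported from the theory of the normal maximum likelihood estimator, cf. [8], Section 4.2.

The present proof makes one comparison and imports no matrix inequality. We view the $d$ coordinates of the residuals as $d$ vectors indexed by the observations. In suitable coordinates, the sum of the squared distances is the sum of their squared lengths. We orthogonalize these vectors against the cluster indicators and against one another, and the new determinant is the product of the squared lengths that remain. Since orthogonalization can only shorten a vector, the inequality follows. In the case of equality no vector was shortened, and this identifies the means and the SSP matrix at the same time.

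The ingredients are classical. Orthogonalization is a standard way of proving Hadamard's inequality, cf. [6]. Triangular factorization, followed by a scalar inequality, is a known way of maximizing the normal likelihood with respect to the covariance matrix; see Anderson [1], Lemma 3.2.2, and the review by Anderson and Olkin [2]. Centering as a projection is familiar from the analysis of variance, and Kent and Tyler [7] use an additional coordinate to absorb location into scatter. We claim only the combination of these ideas into a direct proof of the reduction theorem.

Subsections 1.1 and 1.2 contain all the facts and notation that we need, and Section 2 recalls the problem. The theorem is stated and proved in Section 3. The breakdown values of [3], Theorem 5.5, are a separate matter, and we do not reprove them. Section 4 shows that one of them is incorrect as stated.

### 1.1 General notation and results

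We write $\mathbf A>0$ if $\mathbf A$ is positive definite, $\mathbf I_d$ for the identity matrix, and $|\cdot|$ for the Euclidean norm. We use three elementary facts.

(a) If $h$ is the component of a vector $u$ orthogonal to some subspace, then $|h|^2=|u|^2-|u-h|^2$. Hence $|h|\le|u|$, with equality only if $h=u$.

(b) The Gram matrix of vectors $v_1,\dots,v_d$ is $(v_i^tv_l)_{i,l}$. Subtracting from one of the vectors a multiple of another amounts to an elementary row operation and an elementary column operation on this matrix. Its determinant is therefore unchanged.

(c) For real $a$ we have $a\le e^{a-1}$, with equality only if $a=1$.

### 1.2 Preliminaries

Let $d,N\ge1$. A *configuration* $\mathcal C=(C_1,\dots,C_N)$ is a partition of a finite, nonempty family $C$ of points of $\mathbb R^d$ into $N$ clusters. Repeated points count as different elements, and clusters may be empty. If $C_j$ is nonempty, $\mathbf m_{\mathcal C}(j)$ denotes its mean. Otherwise $\mathbf m_{\mathcal C}(j)$ is a prescribed point of $\mathbb R^d$. The SSP matrix of $\mathcal C$ is

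$$\mathbf W(\mathcal C):=\sum_{j=1}^N\sum_{\mathbf x\in C_j}(\mathbf x-\mathbf m_{\mathcal C}(j))(\mathbf x-\mathbf m_{\mathcal C}(j))^t .$$

If $\mathbf W(\mathcal C)>0$, the squared Mahalanobis distances are

$$d_{\mathcal C}(\mathbf x,j)^2:=(\mathbf x-\mathbf m_{\mathcal C}(j))^t\,\mathbf W(\mathcal C)^{-1}(\mathbf x-\mathbf m_{\mathcal C}(j)).$$

## 2 The Problem

Let $S$ consist of $n$ observations in $\mathbb R^d$ and let $1\le k\le n$. The *minimum covariance determinant clustering* (MCDC) of [3] minimizes $\det\mathbf W(\mathcal C)$ over all configurations of $k$ elements of $S$.

A configuration with a singular SSP matrix is already optimal. For any other, one wants a criterion, expressed by the distances $d_{\mathcal C}$ alone, which guarantees that a second configuration is at least as good.

## 3 The reduction theorem and the CC-step

### 3.1 Definition

Let $\mathcal C$ be a configuration with $\mathbf W(\mathcal C)>0$. For a configuration $\mathcal D=(D_1,\dots,D_N)$ of a family $D$, put

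$$T(\mathcal D):=\sum_{j=1}^N\sum_{\mathbf x\in D_j}d_{\mathcal C}(\mathbf x,j)^2 .$$

As in [3], an empty cluster keeps its old mean: $\mathbf m_{\mathcal D}(j):=\mathbf m_{\mathcal C}(j)$ if $D_j=\emptyset$.

The following statement comprises Theorems 3.6 and 4.2 of [3]. The families $C$ and $D$ may have different sizes, and $\mathbf W(\mathcal D)$ may be singular.

### 3.2 Theorem

*Let $\mathbf W(\mathcal C)>0$. Then $T(\mathcal C)=d$, and the following assertions hold for every configuration $\mathcal D$.*

*(a) If $T(\mathcal D)<T(\mathcal C)$, then $\det\mathbf W(\mathcal D)<\det\mathbf W(\mathcal C)$.*

*(b) If $T(\mathcal D)\le T(\mathcal C)$, then $\det\mathbf W(\mathcal D)\le\det\mathbf W(\mathcal C)$, with equality if and only if $\mathbf m_{\mathcal D}=\mathbf m_{\mathcal C}$ and $\mathbf W(\mathcal D)=\mathbf W(\mathcal C)$.*

**Proof.** Take coordinates in a basis which is orthonormal for the inner product $\mathbf x^t\mathbf W(\mathcal C)^{-1}\mathbf y$. This preserves $T$ and the equalities in (b), and it multiplies both determinants by the same positive number. Now $\mathbf W(\mathcal C)=\mathbf I_d$, the distances are Euclidean, and $T(\mathcal C)=\operatorname{trace}\mathbf I_d=d$.

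For $1\le i\le d$, let $u_i\in\mathbb R^D$ be the vector whose entry at $\mathbf x\in D_j$ is the $i$-th coordinate of $\mathbf x-\mathbf m_{\mathcal C}(j)$. Then $T(\mathcal D)=\sum_i|u_i|^2$. Let $h_i$ be the component of $u_i$ orthogonal to the indicator vectors of $D_1,\dots,D_N$ and to $u_1,\dots,u_{i-1}$.

Orthogonalizing against the indicators subtracts the average on each cluster. It thus turns the $u_i$ into the coordinates of $\mathbf x-\mathbf m_{\mathcal D}(j)$, whose Gram matrix is $\mathbf W(\mathcal D)$. The rest of the orthogonalization subtracts from each of these vectors multiples of its predecessors, and ends with the pairwise orthogonal $h_i$. So, by 1.1(b),

$$\det\mathbf W(\mathcal D)=\prod_{i=1}^d|h_i|^2. \tag{1}$$

By 1.1(a) and (c),

$$|h_i|^2\le|u_i|^2\le\exp(|u_i|^2-1). \tag{2}$$

Multiplying over $i$, we obtain

$$\det\mathbf W(\mathcal D)\le\exp(T(\mathcal D)-d). \tag{3}$$

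Since $\det\mathbf W(\mathcal C)=1$, this proves (a) and the inequality in (b).

If $T(\mathcal D)\le d$ and $\det\mathbf W(\mathcal D)=1$, then equality holds in (3), and hence throughout (2). Thus $h_i=u_i$ and $|u_i|=1$ for all $i$. So the $u_i$ sum to zero on each cluster, which says $\mathbf m_{\mathcal D}=\mathbf m_{\mathcal C}$. They are also orthonormal, which then says $\mathbf W(\mathcal D)=\mathbf I_d$. The converse is trivial. □

The CC-step of [3] is the following special case.

### 3.3 Corollary

*Let $\mathcal C$ be a configuration of $k$ elements of $S$ with $\mathbf W(\mathcal C)>0$. For $\mathbf x\in S$, put $\delta(\mathbf x):=\min_j d_{\mathcal C}(\mathbf x,j)^2$. Form $\mathcal D$ by retaining $k$ observations with the smallest values of $\delta$ and assigning each to a cluster at which its minimum is attained. Ties may be broken arbitrarily. Then $\det\mathbf W(\mathcal D)\le\det\mathbf W(\mathcal C)$, with equality if and only if $\mathbf m_{\mathcal D}=\mathbf m_{\mathcal C}$ and $\mathbf W(\mathcal D)=\mathbf W(\mathcal C)$.*

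**Proof.** We have $T(\mathcal D)=\sum_{\mathbf x\in D}\delta(\mathbf x)\le\sum_{\mathbf x\in C}\delta(\mathbf x)\le T(\mathcal C)$. Apply 3.2(b). □

### 3.4 Remarks

(a) Up to notation and scaling, inequality (3) with its case of equality is what the proof in [4] takes from likelihood theory. Here it is proved in full from 1.1. The argument of [3] can also be condensed, to one use each of Steiner's formula, the spectral theorem, and the inequality of the arithmetic and geometric means. It then still treats means and scatter by separate estimates, and it still needs the spectral theorem. In the proof above, the first inequality of (2) does the work of both Steiner's formula and the spectral theorem.

(b) Applying the inequality of the arithmetic and geometric means to the $|u_i|^2$, instead of 1.1(c), yields

$$\det\mathbf W(\mathcal D)\le\big(T(\mathcal D)/d\big)^d\det\mathbf W(\mathcal C)$$

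for every $\mathcal D$, provided $\mathbf W(\mathcal C)>0$. Equality is attained when $\mathcal D$ arises from $\mathcal C$ by dilating all clusters about their means by a common factor.

(c) Each of the two steps in (2) corresponds to a classical inequality which the theorem itself contains. Let $N=1$, and let $\mathbf A$ be a $d\times d$ matrix whose squared entries sum to $d$. Let $C$ and $D$ consist of the columns of $\pm\mathbf I_d/\sqrt2$ and of $\pm\mathbf A/\sqrt2$, respectively. Then $\mathbf W(\mathcal C)=\mathbf I_d$, $\mathbf W(\mathcal D)=\mathbf A\mathbf A^t$, and $T(\mathcal D)=d$, so the theorem gives $|\det\mathbf A|\le1$. For $\mathbf A$ with rows of unit length, this is Hadamard's inequality. For diagonal $\mathbf A$, it is the inequality of the arithmetic and geometric means.

## 4 A note on the breakdown value

This section is independent of the previous one. Theorem 5.5(c) of [3] concerns data in general position, $d\ge2$, and $k=\lfloor(n+dN+1)/2\rfloor$. For $n\ge(d+2)N$, it asserts among other things that the SSP matrix of the MCDC has breakdown value $\lfloor(n-dN+1)/2\rfloor/n$. Breakdown means that an eigenvalue can be driven to $0$ or to $\infty$ by replacing observations. The next example shows that this assertion cannot be kept. For a later treatment of breakdown, see [4], Section 4.

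### 4.1 Example

Let $d=N=2$ and $n=8$, so that $k=6$ and the asserted value is $2/8$. Let $S=\{(2^i,4^i)\mid 1\le i\le8\}$. The chords of $S$ have the pairwise different slopes $2^i+2^l$. In particular, $S$ is in general position.

Replace at most two points arbitrarily. Any configuration $\mathcal C$ of six points then contains at least four original ones. Hence there are two different pairs of original points, each lying within one cluster. Their difference vectors $\mathbf a$ and $\mathbf b$ are linearly independent. Using $(s-t)^2\le2s^2+2t^2$, we find

$$\mathbf z^t\mathbf W(\mathcal C)\mathbf z\ge\tfrac12\max\{(\mathbf z^t\mathbf a)^2,(\mathbf z^t\mathbf b)^2\}\ge\gamma|\mathbf z|^2,\qquad\mathbf z\in\mathbb R^2 .$$

Since $S$ has finitely many chords, $\gamma>0$ can be chosen to depend on $S$ alone.

Six original points remain available, so the optimal determinant is at most a constant $K$ which also depends on $S$ alone. Both eigenvalues of an optimal SSP matrix therefore lie in $[\gamma,K/\gamma]$, and the breakdown value exceeds $2/8$.
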